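# A short proof of global convergence for a coderivative-based regularized Newton method with damping

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ouyang, Tan and Zhu proved global convergence of a damped regularized Newton method for functions that are bounded below, have a Lipschitz gradient, and have a lower-definite generalized Hessian on the initial sublevel set. They also obtained rates when the gradient is Hölder strongly metrically subregular at an accumulation point. Their regularization matrices are bounded and uniformly positive definite. Their regularization parameters are either bounded and sufficiently large or, in the positive semidefinite case, proportional to the gradient norm. We give one short proof for both parameter rules, with the same hypotheses and exponents. A Newton direction is found by inverting a single matrix, supplied by Rademacher's theorem, and one decrease inequality drives the convergence analysis. No coderivative calculus, maximal monotonicity or metric regularity theory is needed. The cases with subregularity order greater than one turn out to be empty.

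**Key Words.** Regularized Newton method; Generalized Hessian; Rademacher's theorem; Hölder strong metric subregularity; Convergence rate

**AMS subject classification:** 90C31; 49J52; 49M15.

## 1 Introduction

Newton's method for the problem

$$\text{minimize } f(x)\quad\text{over } x\in\mathbb R^n \tag{1}$$

obtains its direction from a linear system with matrix $\nabla^2f(x^k)$. Two standard safeguards make it globally convergent: a positive definite term is added to this matrix, and the step is shortened by backtracking. If $\nabla f$ is only Lipschitz continuous, Mordukhovich's generalized Hessian $\partial^2f$ [13] can take the place of $\nabla^2f$. The linear system then becomes the inclusion

$$-\nabla f(x^k)\in\partial^2f(x^k)(d^k)+\rho_kB_kd^k, \tag{2}$$

where $\rho_k\ge0$ and $B_k$ is symmetric and positive definite.

Khanh, Mordukhovich, Phat and Tran [12] proved global convergence of such methods with $B_k=I$ for positive definite and positive semidefinite generalized Hessians. Aragón-Artacho, Mordukhovich and Pérez-Aros [1] allowed lower-definite generalized Hessians, and Shi and Chao [19] used general matrices $B_k$. Ouyang, Tan and Zhu [17] combined these features. Their main result consists of global convergence [17, Theorem 3.4] and rates under Hölder strong metric subregularity [17, Theorem 3.6]. A separately proved companion [17, Theorem 3.8] treats $\rho_k=c\|\nabla f(x^k)\|$.

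The deepest input to this analysis is the solvability of (2). In [17] it is reduced by a second-order sum rule to a proposition of [12]. That proposition rests on three further results:

- a coderivative criterion for strong local maximal monotonicity [15, Theorem 5.16];
- the passage from this property to strong metric regularity [15, Theorem 5.13];
- a solvability theorem for coderivative inclusions [11, Corollary 4.2].

The papers [1, 5] also rely on [12] at this point. The recent proof in [10, Proposition 3.1] again passes through maximal monotonicity and metric regularity.

In this paper we prove all three theorems of [17] without that theory. The generalized Hessian contains a linear map $d\mapsto Hd$, and the hypotheses make $H+\rho_kB_k$ invertible, so (2) is solvable. The existence of such a linear map is known; see Gfrerer and Outrata [8], who use it to reduce Newton steps to linear systems, and also [9, Proposition 5.3]. We include its short proof. We keep the classical descent scheme used in [1, 12, 17], but a single estimate now serves both parameter rules. The convexity and growth theorems [6, 20] imported for [17, Theorem 3.8] are replaced by an integration along rays and an application of Fermat's rule. Beyond basic calculus and Lebesgue integration, the only result used without proof is Rademacher's theorem.

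Section 2 gives the definitions and two lemmas on the generalized Hessian. Section 3 states the algorithm, proves the theorems, and compares the proof with that of [17]. Section 4 concludes.

## 2 Notations and Preliminary Results

Let $n\ge1$, and write $\mathbb B_r(x)$ for the closed Euclidean ball with center $x$ and radius $r>0$. As in [17], the function $f:\mathbb R^n\to\mathbb R$ is of class $C^{1,1}$, meaning that it is differentiable and $\nabla f$ is Lipschitz on $\mathbb R^n$ with a constant $l>0$. Integrating $\nabla f$ along a segment gives

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac l2\|y-x\|^2. \tag{3}$$

The choice $y=x-\nabla f(x)/l$ yields

$$\|\nabla f(x)\|^2\le2l\,\big[f(x)-f\big(x-\nabla f(x)/l\big)\big]. \tag{4}$$

By definition, $w\in\partial^2f(x)(d)$ means that $(w,-d)$ is a limiting normal to the graph of $\nabla f$ at $(x,\nabla f(x))$. Since $\nabla f$ is Lipschitz, $(w,-d)$ is a regular normal at that point exactly when

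$$\langle w,u-x\rangle\le\langle d,\nabla f(u)-\nabla f(x)\rangle+o(\|u-x\|)\quad\text{as }u\to x. \tag{5}$$

Thus $w\in\partial^2f(x)(d)$ if and only if $(x,d,w)$ is a limit of triples satisfying (5).

**Definition 2.1.** *Let $p>0$ and $\nabla f(\bar x)=0$. The gradient is* Hölder strongly metrically subregular *of order $p$ at $(\bar x,0)$ if, for some $\kappa,\delta>0$,*

$$\|x-\bar x\|\le\kappa\|\nabla f(x)\|^p\quad\text{for all }x\in\mathbb B_\delta(\bar x). \tag{6}$$

In [17, Definition 2.1] the left side is the distance to the set of stationary points, and $\bar x$ is the only such point in the ball. Halving the radius gives (6).

**Definition 2.2** (see [1]). *For $\xi\in\mathbb R$, the mapping $\partial^2f(x)$ is* $\xi$-lower-definite *if $\langle w,d\rangle\ge\xi\|d\|^2$ whenever $w\in\partial^2f(x)(d)$.*

A sequence $z_k\to\bar z$ converges *at least Q-linearly* if $\|z_{k+1}-\bar z\|\le\mu\|z_k-\bar z\|$ for some $\mu\in(0,1)$ and all large $k$. It converges *at least R-linearly* if $\|z_k-\bar z\|=O(\mu^k)$ for some $\mu\in(0,1)$.

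Rademacher's theorem [18, Theorem 9.60] states that a Lipschitz mapping from $\mathbb R^n$ to $\mathbb R^n$ is Fréchet differentiable outside a set of Lebesgue measure zero.

**Lemma 2.3.** *Let $x\in\mathbb R^n$.*

*(i) If $w\in\partial^2f(x)(d)$, then $\|w\|\le l\|d\|$.*

*(ii) There is a matrix $H$ such that $Hd\in\partial^2f(x)(d)$ for all $d\in\mathbb R^n$. If $\nabla f$ is differentiable at $x$ with Jacobian $J$, one may take $H=J^T$.*

**Proof.** (i) Putting $u=x+tw$ in (5) gives $t\|w\|^2\le tl\|d\|\|w\|+o(t)$ as $t\downarrow0$. Hence $\|w\|\le l\|d\|$ for triples satisfying (5), and so also for their limits.

(ii) If $\nabla f$ is differentiable at $x$ with Jacobian $J$, then $\|J\|\le l$ and $(x,d,J^Td)$ satisfies (5) for every $d$. For general $x$, Rademacher's theorem gives points of differentiability $x_j\to x$. Their transposed Jacobians are bounded, and any accumulation point $H$ of these matrices has the required property. ■

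The second lemma is needed only for the rule $\rho_k=c\|\nabla f(x^k)\|$.

**Lemma 2.4.** *If $\nabla f(\bar x)=0$ and $\partial^2f(x)$ is $0$-lower-definite for all $x\in\mathbb B_\delta(\bar x)$, then*

$$0\le f(x)-f(\bar x)\le\|\nabla f(x)\|\,\|x-\bar x\|\quad\text{for all }x\in\mathbb B_\delta(\bar x). \tag{7}$$

**Proof.** For each $t\in(0,1]$, the gradient is differentiable at $\bar x+tv$ for almost every $v$. By Fubini's theorem, for almost every $v\in\mathbb B_\delta(0)$ it is differentiable at $\bar x+tv$ for almost every $t\in[0,1]$.

Fix such a $v$ and put $\phi(t):=\langle\nabla f(\bar x+tv),v\rangle$. This function is Lipschitz. With $J$ the Jacobian of $\nabla f$ at $\bar x+tv$, Lemma 2.3(ii) gives $\phi'(t)=\langle J^Tv,v\rangle\ge0$ almost everywhere. So $\phi$ is nondecreasing, and

$$0=\phi(0)\le\int_0^1\phi(t)\,dt=f(\bar x+v)-f(\bar x)\le\phi(1).$$

This proves (7) for almost every $x$ in the ball, and continuity gives the rest. ■

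## 3 Convergence of the positive definite regularized Newton algorithm for $C^{1,1}$ functions

The method of [17] is the following. We write $g^k:=\nabla f(x^k)$.

**Algorithm 1.** Fix $x^0\in\mathbb R^n$ and $\sigma,\beta\in(0,1)$. For $k=0,1,\dots$:

1. If $g^k=0$, stop.
2. Select a symmetric $B_k\succ0$, a number $\rho_k\ge0$, and any nonzero solution $d^k$ of (2).
3. Let $\tau_k$ be the first number $\tau$ among $1,\beta,\beta^2,\dots$ for which
$$f(x^k+\tau d^k)\le f(x^k)+\sigma\tau\langle g^k,d^k\rangle. \tag{8}$$
4. Put $x^{k+1}:=x^k+\tau_kd^k$.

**Standing assumptions.** Throughout this section:

- $f$ is of class $C^{1,1}$ and $\inf f>-\infty$;
- for a fixed $\xi\in\mathbb R$, the mapping $\partial^2f(x)$ is $\xi$-lower-definite at every point of $\Omega:=\{x\mid f(x)\le f(x^0)\}$;
- the eigenvalues of all $B_k$ lie in a fixed interval $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$.

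The parameters obey one of two rules.

**(A)** $\sup_k\rho_k<\infty$, and there is $\zeta>0$ with $\rho_k\ge(\zeta-\xi)/\lambda_{\min}$ for all $k\ge0$. In this case put $m:=1$.

**(B)** $\xi=0$ and $\rho_k=c\|g^k\|$ for a constant $c>0$. In this case put $m:=2$ and $\zeta:=c\lambda_{\min}$.

Rule (A) is the setting of [17, Theorems 3.4 and 3.6], and rule (B) is that of [17, Theorem 3.8].

By (4), $\|\nabla f\|^2\le2l(f(x^0)-\inf f)$ on $\Omega$. Under either rule there is therefore a constant $M$ such that, whenever $x^k\in\Omega$ and $g^k\ne0$,

$$l+\rho_k\lambda_{\max}\le M,\qquad \zeta_k:=\xi+\rho_k\lambda_{\min}\ge\zeta\|g^k\|^{m-1}>0. \tag{9}$$

We begin with a single iteration.

**Lemma 3.1.** *Let $x^k\in\Omega$ and $g^k\ne0$. Then (2) has a solution. Every solution $d^k$ is nonzero, Step 3 terminates for it, and*

$$\tau_k\ge\beta(1-\sigma)\zeta_k/M, \tag{10}$$

$$f(x^k)-f(x^{k+1})\ \ge\ \sigma\tau_k\zeta_k\|d^k\|^2\ \ge\ a\|g^k\|^{2m}, \tag{11}$$

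*where $a:=\sigma(1-\sigma)\beta\zeta^2/M^3$.*

**Proof.** Take $H$ from Lemma 2.3(ii) at $x^k$. Lower-definiteness gives $\langle(H+\rho_kB_k)d,d\rangle\ge\zeta_k\|d\|^2$ for all $d$. Hence $H+\rho_kB_k$ is invertible, and $-(H+\rho_kB_k)^{-1}g^k$ solves (2).

Now let $d^k$ be any solution, so that $-g^k=w+\rho_kB_kd^k$ with $w\in\partial^2f(x^k)(d^k)$. Lower-definiteness and Lemma 2.3(i) give, respectively,

$$\zeta_k\|d^k\|^2\le-\langle g^k,d^k\rangle,\qquad\|g^k\|\le M\|d^k\|. \tag{12}$$

In particular $d^k\ne0$ and $\zeta_k\le M$, so $\bar\tau:=(1-\sigma)\zeta_k/M$ lies in $(0,1)$. For $0<\tau\le\bar\tau$ we have $l\tau/2\le(1-\sigma)\zeta_k$. Thus (3) and (12) yield

$$f(x^k+\tau d^k)-f(x^k)\le\tau\langle g^k,d^k\rangle+(1-\sigma)\tau\zeta_k\|d^k\|^2\le\sigma\tau\langle g^k,d^k\rangle .$$

Backtracking therefore stops with $\tau_k\ge\beta\bar\tau$, which is (10). The first inequality in (11) follows from (8) and (12). The second follows from (9), (10) and (12). ■

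Summing (11) leads to global convergence.

**Theorem 3.2.** *Under the standing assumptions and either rule, Algorithm 1 is well defined. It stops at a stationary point or generates an infinite sequence $\{x^k\}\subset\Omega$ with the following properties.*

*(i) The values $f(x^k)$ decrease strictly and converge.*

*(ii) We have $g^k\to0$. Every accumulation point $\bar x$ is stationary and satisfies $f(\bar x)=\inf_kf(x^k)$. Under rule (A), moreover,*

$$\inf_k\tau_k>0,\qquad\sum_k\|g^k\|^2<\infty,\qquad\sum_k\|x^{k+1}-x^k\|^2\le\sum_k\|d^k\|^2<\infty .$$

*(iii) If $\bar x$ is an isolated accumulation point, then $x^k\to\bar x$.*

**Proof.** Induction with Lemma 3.1 shows that the algorithm is well defined, stays in $\Omega$, and strictly decreases $f$. Since $\inf f>-\infty$, this proves (i).

(ii) Summing (11) shows that $\sum_k\|g^k\|^{2m}$ and $\sum_k\tau_k\zeta_k\|d^k\|^2$ are finite. Hence $g^k\to0$, and the claims on accumulation points follow by continuity. Under (A) we have $m=1$ and $\zeta_k\ge\zeta$, so (10) and $\tau_k\le1$ give the remaining claims.

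(iii) Let $U$ be a closed ball centered at $\bar x$ that contains no other accumulation point. The set $K:=\{k\mid x^k\in U\}$ is infinite, and compactness gives $x^k\to\bar x$ along $K$.

We claim that $x^{k+1}-x^k\to0$ along $K$. Under (A) this follows from (ii). Under (B), the inequality $f(\bar x)<f(x^0)$ shows that $\Omega$ contains a ball around $\bar x$, so Lemma 2.4 applies. For large $k\in K$, we get from (11), $\tau_k\le1$ and (7) that

$$\sigma\zeta\|g^k\|\,\|x^{k+1}-x^k\|^2\le f(x^k)-f(\bar x)\le\|g^k\|\,\|x^k-\bar x\|.$$

Dividing by $\|g^k\|$ proves the claim.

Consequently $k+1\in K$ for every large $k\in K$. So $K$ contains all large integers, and $x^k\to\bar x$. ■

The same inequality (11) gives the rates.

**Theorem 3.3.** *In the setting of Theorem 3.2, let $\{x^k\}$ be infinite. Suppose that it has an accumulation point $\bar x$ such that $\nabla f$ is Hölder strongly metrically subregular of order $p>0$ at $(\bar x,0)$. Then $p\le1$ and $x^k\to\bar x$. Moreover:*

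*(i) Under rule (A) with $p=1$, the values $f(x^k)$ converge at least Q-linearly, while $x^k$ and $g^k$ converge at least R-linearly.*

*(ii) Under rule (A) with $p<1$, and under rule (B),*

$$\|x^k-\bar x\|=O\Big(k^{\frac{p^2}{2(p-m)}}\Big),\qquad\|g^k\|=O\Big(k^{\frac{p}{2(p-m)}}\Big),\qquad |f(x^k)-f(\bar x)|=O\Big(k^{\frac{p}{p-m}}\Big).$$

**Proof.** By (6) and the Lipschitz property, $\|x-\bar x\|\le\kappa l^p\|x-\bar x\|^p$ for all $x$ near $\bar x$. This forces $p\le1$. Also by (6), $\bar x$ is an isolated stationary point. Parts (ii) and (iii) of Theorem 3.2 then give $x^k\to\bar x$.

Put $\alpha_k:=f(x^k)-f(\bar x)>0$. For some constant $C$ and all large $k$,

$$\alpha_k\le\tfrac l2\|x^k-\bar x\|^2,\qquad\|x^k-\bar x\|\le\kappa\|g^k\|^p,\qquad\|g^k\|^2\le C\alpha_k. \tag{13}$$

The first two inequalities are (3) and (6). Under (A) the third follows from (11). Under (B) it follows from (4), because $x^k-g^k/l\to\bar x$ and $f\ge f(\bar x)$ near $\bar x$ by (7).

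By the last two inequalities in (13), it suffices to prove the rates for $\alpha_k$. Inserting the first two into (11) gives, for large $k$,

$$\alpha_k-\alpha_{k+1}\ge\eta\,\alpha_k^{q},\qquad q:=\frac mp\ge1,\quad\eta:=a\Big(\frac2{l\kappa^2}\Big)^{q}. \tag{14}$$

In case (i) we have $q=1$, so $0<\alpha_{k+1}\le(1-\eta)\alpha_k$. In case (ii) we have $q>1$, and convexity of $t\mapsto t^{1-q}$ gives

$$\alpha_{k+1}^{1-q}-\alpha_k^{1-q}\ge(q-1)\,\alpha_k^{-q}(\alpha_k-\alpha_{k+1})\ge(q-1)\eta .$$

Summation yields $\alpha_k=O(k^{1/(1-q)})=O(k^{p/(p-m)})$. ■

It remains to prove the growth assertion of [17, Theorem 3.8].

**Theorem 3.4.** *In the setting of Theorem 3.3 with rule (B), the point $\bar x$ is a sharp minimizer of order $s:=(1+p)/p$. That is, for some $\epsilon,r>0$,*

$$f(x)-f(\bar x)\ge\epsilon\|x-\bar x\|^{s}\quad\text{for all }x\in\mathbb B_r(\bar x).$$

**Proof.** Choose $r$ so that (6) and (7) hold on $\mathbb B_{2r}(\bar x)$, and let $S$ be the boundary of $\mathbb B_r(\bar x)$. Then $f>f(\bar x)$ on $S$. Indeed, a point of equality would be a local minimizer by (7), and hence stationary, contrary to (6). Take $\epsilon>0$ with

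$$\epsilon r^s<\min_Sf-f(\bar x)\qquad\text{and}\qquad\kappa(\epsilon s)^p<1 .$$

The differentiable function $h:=f-\epsilon\|\cdot-\bar x\|^s$ is larger on $S$ than at $\bar x$. It therefore attains its minimum over $\mathbb B_r(\bar x)$ at an interior point $y$. From $\nabla h(y)=0$ we get $\|\nabla f(y)\|=\epsilon s\|y-\bar x\|^{1/p}$, so (6) gives

$$\|y-\bar x\|\le\kappa(\epsilon s)^p\|y-\bar x\|.$$

Hence $y=\bar x$, and $h\ge h(\bar x)$ on $\mathbb B_r(\bar x)$. ■

**Remark 3.5 (correspondence with the statements of [17]).**

(a) Under rule (A), Theorem 3.2 is [17, Theorem 3.4], and Theorem 3.3 is [17, Theorem 3.6]. Under rule (B), Theorems 3.2–3.4 give [17, Theorem 3.8]. All conclusions hold for every choice of solutions of (2), including those not produced by a matrix $H$.

(b) The assertions of [17] for $p>1$ hold vacuously, since no such order occurs. These include its Theorem 3.6(i) and Theorem 3.8(i), (ii). Bento, Mordukhovich, Mota and Nesterov [3] observed an analogous incompatibility between Lipschitz gradients and Łojasiewicz exponents below $1/2$ at local minimizers.

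(c) The proof of [17, Theorem 3.8] records the bound $\|g^k\|=O(\alpha_k^{1/4})$. By itself, this gives only half of the stated exponents for $g^k$ and $x^k$. The third inequality in (13) gives the exponents as stated.

**Remark 3.6 (comparison of the proofs).** The table lists the steps that have changed.

| Step | In [17] | Here |
|---|---|---|
| Solvability of (2) | Sum rule and [12], hence the monotonicity, regularity and solvability theorems of [11, 15] | Rademacher's theorem and one invertible matrix |
| Line search | A cited termination result, then a separate bound with two cases | One interval of accepted steps |
| Rates | A three-case lemma using [4], and a separate derivation for each rule | One recurrence (14), with $q\ge1$ |
| Convexity under (B) | A localized form of [6, Theorem 4.2] | Integration along rays |
| Vanishing steps under (B) | Subregularity and a telescoping sum of fractional powers | Cancellation of $\Vert g^k\Vert$ |
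| Sharp minimality | [20, Theorem 4.1] | Fermat's rule |

The retained ingredients are known and have been reproved above. Lemma 2.3(i) is a case of [14, Theorem 1.44]. The estimates (12), and the passage from (13) to (14), follow [17], with antecedents in [1, 12]. The argument with the index set $K$ is a version of Ostrowski's [16]; see also [7, Proposition 8.3.10]. The treatment of (14) is standard in Łojasiewicz-type analysis [2, 4]. The proof of Theorem 3.4 is a smooth version of the usual perturbation argument for deriving growth from subregularity.

## 4 Conclusion

Under the hypotheses of [17], the analysis of Algorithm 1 uses two elementary properties of the generalized Hessian besides lower-definiteness: it is bounded by the Lipschitz constant of the gradient, and it contains a linear map. These give well-posedness and the decrease inequality (11). Global convergence and the rates under Hölder strong metric subregularity then follow for both parameter rules together, with one integration along rays needed for rule (B). We have not revisited the applications in [17] to Moreau and forward–backward envelopes, and we do not claim that the exponents are optimal.
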